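# Circuit Expressions of Superlogarithmic Kolmogorov Complexity: Membership Queries Do Not Help

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when short descriptions of circuit expressions can be learned from random examples and membership queries. The result covers bounds $k(n)$ on the polynomial-time Kolmogorov complexity of the target from $\log n$ up to a small power of $n$. Learning is possible in polynomial time if and only if satisfiability of circuits of size $n$ with $k(n)$ inputs is in RP. This holds even if the learner may output a description of $n^{1/8}$ bits that is only slightly better than random guessing. Consequently, and with no unproved assumption, any such learner can be replaced by an accurate one that makes no queries and outputs $O(k(n))$ bits. Learning programs with membership queries is thus NP-hard for every polynomial allowance on the length of the hypothesis. Under the randomized exponential time hypothesis, logarithmic complexity is exactly the limit of learnability. The main tool is an information-theoretic substitute for the digital signatures commonly used to make membership queries useless.

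## 1 Introduction

A basic problem of Coding Complexity [6] is to turn access to a language into a short description of it. Balcázar, Buhrman and Hermo [5] solved this problem for circuit expressions that can be printed in polynomial time from seeds of logarithmic length. Such expressions are learnable with membership queries exactly when accepting computations of NE machines can be found in E. This makes learnability equivalent to a worst-case hypothesis. The usual negative results for general programs rest instead on cryptographic assumptions [22, 14], which are not known to be necessary.

The equivalence in [5] stops at logarithmic seeds. For polylogarithmic seeds, that paper characterizes the individual sets that can be learned, and points out that its other results do not all extend. There are two obstacles. The learning algorithm lists all the seeds. The lower bound hides solutions of a search problem as the only positive examples, and so says nothing about a learner that is shown examples.

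We give an equivalence for longer seeds. Exact identification with short hypotheses is then impossible, so we use the PAC model with membership queries. Let the target have a seed of $O(k(n))$ bits. We prove that the following three statements are equivalent.

- Satisfiability of circuits of size $n$ with $k(n)$ inputs is in RP.
- An accurate hypothesis with a seed of $O(k(n))$ bits can be found from random examples alone.
- A hypothesis slightly better than guessing, with a seed of $n^{1/8}$ bits, can be found from random examples and membership queries.

For $k(n)=\log^2 n$, for instance, the third statement lets the learner replace a program of $s$ bits by one of $2^{\Omega(\sqrt s)}$ bits.

The closest earlier result is due to Hirahara [15]. Answering a question of Ko [18], he proved that learning programs from random examples is NP-hard when the hypothesis may be longer than the target by a factor $n^{1/(\log\log n)^{O(1)}}$. Hirahara and Nanashima [16] obtained sharp factors for agnostic learning from examples, measured by a parameter of the sampler. Hardness of PAC learning with membership queries is known for particular representations, such as DNF formulas [12] and decision trees [19], by arguments that use the structure of the representation. We know of no earlier worst-case hardness result for PAC learning of arbitrary programs with membership queries.

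Queries are a difficulty because, in a reduction from satisfiability, the short target program contains a satisfying assignment. The reduction does not know the assignment, and yet it has to evaluate the target wherever the learner asks. Angluin and Kharitonov [3] make queries useless by signing the legitimate examples. That requires one-way functions, which we cannot assume.

We construct instead a total function that the reduction can evaluate everywhere. If the given circuit is unsatisfiable, no short program approximates this function. If it is satisfiable, a *randomly chosen* short program agrees with the function at every fixed input with high probability. Then no polynomial number of queries can tell the two apart.

The plan of the paper is the following. Section 3 disposes of exact learning. Section 4 reduces satisfiability to a question about sparse solutions of linear systems. Its method is the one OpenAI used to prove polynomial-factor hardness of the nearest codeword problem [20] (see also [13]). We need a variant with many disjoint solutions, and prove it in full. Section 5 builds the total function, which is the main new construction. Section 6 proves the characterization, and Section 7 applies it to particular seed bounds and to nonuniform classes.

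Two limitations should be noted. The hard distributions are chosen by the reduction. Also, the learner must output a seed of at most $n^{1/8}$ bits. The exponent has not been optimized, but removing the bound altogether would give NP-hardness of improper learning, for which there are known barriers [4].

## 2 Preliminaries

Words are binary and logarithms are in base 2. The *support* of a vector is the set of its nonzero coordinates, and its *weight* is the size of the support.

A representation of $\mathrm{GF}(2^\ell)$ can be found deterministically in time polynomial in $\ell$ [21], and its subfields can then be found by linear algebra. We write $\mathrm{Tr}$ for the trace onto $\mathrm{GF}(2)$. The characters of a finite vector space over $\mathrm{GF}(2^\ell)$ are the functions $\chi_\lambda(z)=(-1)^{\mathrm{Tr}\,\lambda(z)}$, one for each linear functional $\lambda$. The mean of $\chi_\lambda$ is zero unless $\lambda=0$.

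**Circuit expressions and their seeds**

Circuit expressions [23] are built from boolean circuits by union and star, and can be evaluated in polynomial time. We write $E(x)=1$ if $x$ is in the language of $E$, and $E(x)=0$ otherwise. The targets in our lower bounds are single circuits with $n$ inputs, which reject all words of other lengths.

Fix a universal machine $U$ with polynomial simulation overhead. A *seed* of $E$ is a word from which $U$ prints $E$.

**Definition 1** A *seed bound* is a nondecreasing function $k(n)=o(n^{1/8})$, computable in time polynomial in $n$, such that $k(n)\ge\lfloor\log n\rfloor$ and $k(n^2)\ge 2k(n)$ for all large $n$. For a positive integer $c$, the set $\mathrm{KCE}^k_c(n)$ consists of the circuit expressions that $U$ prints within $n^c$ steps from a seed of length at most $c\,k(n)$.

Examples of seed bounds are $\lfloor\log n\rfloor^i$ for $i\ge1$ and $\lfloor n^\epsilon\rfloor$ for $0<\epsilon<1/8$.

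**Definition 2** $\mathrm{SAT}_k$ is the set of satisfiable circuits $\varphi$ with at most $k(|\varphi|)$ inputs, where $|\varphi|$ is the length of the encoding of $\varphi$.

For polylogarithmic $k$, these are the standard complete problems for bounded nondeterminism [10]. Our circuits have AND, OR and NOT gates of fan-in at most two. Their encoding uses at least four bits per gate or input, and can be padded to any greater length. A circuit of length $m$ therefore translates, in the usual way, into a CNF formula with $m$ variables and $m$ clauses of three literals each, repetitions allowed. A satisfying input of the circuit extends in polynomial time to a satisfying assignment of the formula.

**Learning models**

An *example* for a target $E$ and a distribution $\mu$ on $\{0,1\}^n$ is a pair $(x,E(x))$ with $x$ drawn from $\mu$. A *membership query* $x$ is answered with $E(x)$. Learners are randomized. The guarantees below must hold with probability at least $2/3$, for all large $n$, all $E\in\mathrm{KCE}^k_c(n)$ and all $\mu$.

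**Definition 3**

1. A *proper learner* for $\mathrm{KCE}^k_c$ uses only examples. Given $n$ and $\epsilon$, it runs in time polynomial in $n$ and $1/\epsilon$. It outputs a word of length at most $c\,k(n)$ from which $U$ prints, within $n^c$ steps, an expression $H$ with $\Pr_\mu[H(x)\ne E(x)]\le\epsilon$.

2. A *weak query learner* for $\mathrm{KCE}^k_c$, with exponent $a$, uses examples and membership queries, and runs in time $n^a$. It outputs a word of length at most $n^{1/8}$ from which $U$ prints, within $n^a$ steps, an expression $H$ with $\Pr_\mu[H(x)=E(x)]\ge 1/2+n^{-a}$.

As in the polylogarithmic part of [5], the learner has to produce the seed itself. The learner and its exponent may depend on $c$.

## 3 Exact learning beyond logarithmic seeds

An *equivalence query* [1] presents an expression, and receives either confirmation that it is correct up to length $n$ or a counterexample. With logarithmic seeds, one can simply present all the candidates [5]. A fingerprint argument in the style of [2] shows that nothing of this kind survives for longer seeds.

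**Proposition 4** Suppose that $k(n)/\log n\to\infty$. For some $c$, no algorithm identifies the targets in $\mathrm{KCE}^k_c(n)$ exactly, with probability $2/3$, using polynomially many membership queries and equivalence queries about expressions with seeds shorter than $n$.

**Proof:** Suppose that an algorithm makes at most $n^a$ queries. There are fewer than $2^n$ seeds shorter than $n$. So there is a word $z\in\{0,1\}^n$ such that none of their expressions accepts exactly $z$ at length $n$. A teacher for the set $\{z\}$ can thus answer every equivalence query with a counterexample of length $n$. Fix such a teacher.

Let $p$ be a random one of the first $4n^{a+1}$ primes, and let the circuit $E_p$ accept the $n$-bit numbers congruent to $z$ modulo $p$. It has a seed of $O(\log n)$ bits. For large $n$ these circuits accept distinct sets, and they belong to $\mathrm{KCE}^k_c(n)$ for an absolute constant $c$. The teacher for $E_p$ imitates the teacher for $\{z\}$ whenever that answer is correct for $E_p$.

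Fix the coins of the algorithm and consider its run against $\{z\}$. At most $n^a$ words $x\neq z$ occur as membership queries or counterexamples, and each difference $x-z$ has at most $n$ prime divisors. So for at least three quarters of the primes, the run against $E_p$ is this same run. Its output is correct for at most one of them. The success probability, averaged over $p$, is at most $1/4+o(1)$. $\square$

The proposition holds whatever the computational power of the learner. For approximate learning, in contrast, $O(k(n)/\epsilon)$ examples carry enough information [8], and only the computational question remains.

## 4 Linear systems with disjoint solutions

The power-sum equations below, and their analysis by Hankel matrices and valuations, follow the method of [20]. We add the parameter $\rho$, which produces disjoint solutions. Disjointness will let a short program cope with inputs chosen by the learner.

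**Lemma 5** Let $m,K\ge4$ be powers of two, and put
$$N=8m^2K^3,\qquad q=2N,\qquad D=3mNq.$$
Let $\mathbb F$ be a finite field containing $\mathrm{GF}(q)$. Given a formula $\psi$ with $m$ variables and $m$ clauses of three literals, one can construct a system of linear equations in $D$ unknowns over $\mathbb F$ with the following properties.

1. From a satisfying assignment of $\psi$ one can compute $q$ solutions $u_\rho$, for $\rho\in\mathrm{GF}(q)$, with pairwise disjoint supports.
2. If $\psi$ is unsatisfiable, every solution has weight greater than $KN/2$.

Both computations take time polynomial in $D$ and $\log|\mathbb F|$.

**Proof:** Choose distinct elements $\alpha_1,\dots,\alpha_m$ of $\mathrm{GF}(q)$, and a set $\Pi$ of $N$ further elements. There is an unknown $u(o,p,v)$ for each of the $3m$ occurrences $o$ of a literal, each $p\in\Pi$ and each $v\in\mathrm{GF}(q)$.

Put $J=2mK^2$. For $0\le j\le J$, let $S_{o,j}\in\mathbb F[X]$ be the polynomial of degree less than $N$ such that
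$$S_{o,j}(p)=\sum_v u(o,p,v)\,v^j\qquad(p\in\Pi),$$
where $0^0=1$. Its coefficients are linear forms in $u$. Let $\mathbb K=\mathbb F(X)$. On the polynomials in $\mathbb K[Y]$ of degree at most $J$, define a $\mathbb K$-linear functional $L_o$ by $L_o(Y^j)=S_{o,j}$. The system states the following, for all $o$ and all $j\le J$:

- (a) $\deg S_{o,j}\le mj$.
- (b) If $o$ asserts $x_i=\varepsilon$, where $\varepsilon\in\{0,1\}$, then $(X-\alpha_i)^j$ divides $L_o((Y-\varepsilon)^j)$.
- (c) The sum of $L_o$ over the three occurrences in a clause is the same functional for all clauses, and it maps $1$ to $1$.

Each condition is a set of linear equations in $u$.

*Property 1.* Let $A\in\mathrm{GF}(q)[X]$ have degree less than $m$, with $A(\alpha_i)$ equal to the value assigned to $x_i$. Put
$$A_\rho=A+\rho\prod_{i=1}^m(X-\alpha_i).$$
Select the first true literal of each clause. Set $u_\rho(o,p,A_\rho(p))=1$ for every selected $o$ and every $p\in\Pi$, and set all other entries to zero. Since $mJ<N$, we have $L_o(f)=f(A_\rho)$ for selected $o$, and $L_o=0$ otherwise. Hence (a), (b) and (c) hold. For each $p\in\Pi$ the map $\rho\mapsto A_\rho(p)$ is injective, so the supports are disjoint.

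*Property 2.* Let $u$ be a solution of weight at most $KN/2$. We show that $\psi$ is satisfiable.

For more than $N/2$ points $p$, at most $K$ of the entries $u(\cdot,p,\cdot)$ are nonzero. Fix $o$ and consider the matrix with entries $S_{o,i+j}$, for $0\le i\le K$ and $0\le j\le J-K$. At each such point it becomes a sum of at most $K$ matrices of rank one. Its minors of order $K+1$ have degree at most $(K+1)mJ<N/2$, so they vanish identically. Its rows are therefore dependent over $\mathbb K$. That is, some nonzero $g\in\mathbb K[Y]$ of degree at most $K$ satisfies $L_o(gY^j)=0$ for all $j\le J-K$.

Define $\tilde L_o(f)=L_o(f\bmod g)$ for all $f\in\mathbb K[Y]$. This functional agrees with $L_o$ up to degree $J-K$. Let $g_o$ be the monic generator of the ideal
$$\{f\mid \tilde L_o(ff')=0\text{ for all }f'\in\mathbb K[Y]\}.$$
The ideal contains $g$, so $\deg g_o\le K$.

The sum of $\tilde L_o$ over a clause vanishes on all multiples of the product of the three $g_o$ in that clause. The difference between the sums for two clauses thus vanishes on all multiples of a nonzero polynomial of degree at most $6K$. By (c), it also vanishes up to degree $J-K\ge6K$. So all clauses have the same sum $\tilde L$, and $\tilde L(1)=1$.

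The ideal associated with $\tilde L$ in the same way is therefore nonzero and proper. Let $y$ be a root of its generator in an algebraic closure of $\mathbb K$. The generator divides the product of the $g_o$ in each clause. Hence *every clause contains an occurrence $o$ with $g_o(y)=0$*.

Extend the order of vanishing at $\alpha_i$ to a valuation $\mathrm{val}_i$ on the algebraic closure. We claim that
$$\text{if } o \text{ asserts } x_i=\varepsilon \text{ and } g_o(y)=0,\text{ then }\mathrm{val}_i(y-\varepsilon)>0 .$$
This will finish the proof. Indeed, $y$ and $y-1$ cannot both have positive valuation, so setting $x_i=1$ exactly when $\mathrm{val}_i(y-1)>0$ satisfies all clauses.

To prove the claim, let $e=\deg g_o$ and $\omega_j=\tilde L_o((Y-\varepsilon)^j)$. For $j\le J-K$, conditions (a) and (b) show that $\omega_j$ is a polynomial of degree at most $mj$, divisible by $(X-\alpha_i)^j$. Let $H_t$ be the matrix with entries $\omega_{t+j+j'}$, for $0\le j,j'<e$.

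The form $(f,f')\mapsto\tilde L_o(ff')$ is nondegenerate on $\mathbb K[Y]/(g_o)$, by the definition of $g_o$. Its matrix in the basis of powers of $Y-\varepsilon$ is $H_0$. So $\Delta=\det H_0$ is a nonzero polynomial, of degree at most $me(e-1)<mK^2$. If $B$ is the matrix of multiplication by $Y-\varepsilon$ in this basis, then $H_t=H_0B^t$.

Take $t=mK^2$. Since $t+2e-2\le J-K$, all entries of $H_t$ are divisible by $(X-\alpha_i)^t$. Therefore all entries of
$$B^t=\Delta^{-1}\,\mathrm{adj}(H_0)\,H_t$$
have positive valuation. The same is true of every eigenvalue of $B^t$, as one sees from a coordinate of least valuation in an eigenvector. One of these eigenvalues is $(y-\varepsilon)^t$, and the claim follows. $\square$

## 5 Easy circuits that check their inputs

We now construct the function with which the reduction will answer queries. The essential point in the following statement is that part 1 holds for *every* input.

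**Theorem 6** There is an integer $c_0\ge2$ such that, for each integer $r\ge1$, a polynomial-time algorithm does the following. Its input is a circuit $\varphi$ with $\kappa$ inputs, whose length $m$ is a sufficiently large power of two. Put $\sigma=m^{20}$. The algorithm either correctly reports that $\varphi$ is unsatisfiable, or produces a length $n$ with $m\le n\le m^{158}$, together with two circuits. Given a word $R$ of a specified length, the first circuit computes a function $f_R:\{0,1\}^n\to\{0,1\}$ and the second samples a distribution $\mu_R$ on $\{0,1\}^n$. Moreover:

1. If $\varphi$ is satisfiable, then for every $R$ there is a distribution over circuits $E$ such that
$$\Pr_E[E(x)\ne f_R(x)]\le m^{-r}\qquad\text{for every }x\in\{0,1\}^n .$$
Each such $E$ is printed by $U$ within $n^{c_0}$ steps from a seed of length $\kappa+O(r\log m)$.

2. If $\varphi$ is unsatisfiable, then for every function $h:\{0,1\}^n\to\{0,1\}$ and uniformly random $R$,
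$$\Pr_R\Big[\Pr_{x\sim\mu_R}[h(x)=f_R(x)]>\tfrac12+2^{-\sigma/4}\Big]\le2^{1-\sigma/2}.$$

Three known ideas enter the construction. A sparse solution of a linear system can read a message from a randomly damaged codeword, as in the witness encryption of [7]. A product of secret-shared polynomials can be checked with a few linear measurements, as in [9]. Finally, Parseval's identity turns resistance to linear tests into resistance to arbitrary short advice, as in small-bias masking [11].

The first two ideas are in conflict. To check a damaged codeword one needs the undamaged one, and that reveals the message. We therefore include many codewords, and let the message be a combination of them that changes from one example to the next.

**The construction**

Set $K=256m^2\sigma$, take $N,q,D$ as in Lemma 5, and put
$$\mathbb F=\mathrm{GF}(q^{r+3}),\qquad s=\frac{KN}8,\qquad \eta=\frac1{32m^2N}.$$
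Then $q=2^{28}m^{68}$ and $D=O(m^{137})$. Also $\eta s=\sigma$ and $4s<D$.

Translate $\varphi$ into a formula and apply Lemma 5. If the system has no solution, report that $\varphi$ is unsatisfiable. Otherwise find a solution $u^*$ by Gaussian elimination. Let $\mathcal C\subseteq\mathbb F^D$ be the row space of the coefficient matrix, so that the set of solutions is $u^*+\mathcal C^\perp$.

Fix distinct points $p_1,\dots,p_D\in\mathbb F$, and define
$$\mathcal G=\{G\in\mathbb F[X]\mid \deg G<3D,\ (G(p_1),\dots,G(p_D))\in\mathcal C\},\qquad b(G)=\sum_iu^*_i\,G(p_i).$$
Every solution of the system defines the same functional $b$ on $\mathcal G$.

We identify a vector $M\in\mathbb F^D$ with the polynomial $M(X)$ of degree less than $D$ such that $M(p_i)=M_i$. We identify a word $T\in\{0,1\}^\sigma$ with $T(Z)=\sum_{j<\sigma}T_jZ^j$. Let $\Omega$ be the space of pairs $(C,W)$ of polynomials in $\mathbb F[X,Z]$ such that
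$$\deg_XC<3D,\quad\deg_ZC<\sigma,\qquad\deg_XW<4D,\quad\deg_ZW<2\sigma .$$
Write $C_j(X)$ and $W_j(X)$ for the coefficients of $Z^j$. We write $C\in\mathcal G^\sigma$ when all $C_j$ are in $\mathcal G$, and in that case we put
$$b_T(C)=\sum_{j<\sigma}T_{\sigma-1-j}\,b(C_j).$$

The word $R$ encodes an element of $\Omega$. An input is a tuple
$$x=(\varphi',M,T,z)\in\{0,1\}^m\times\{0,1\}^D\times\{0,1\}^\sigma\times\Omega .$$
Its length is $n=O(\sigma D\log|\mathbb F|)=O(rm^{157}\log m)$, which is at most $m^{158}$ for large $m$. Let $(C,W)=z-R$. We call $x$ *valid* if

- $\varphi'=\varphi$,
- $M$ has at most $q/m$ zero coordinates,
- $C\in\mathcal G^\sigma$, and
- $W(X,Z)=M(X)\,T(Z)\,C(X,Z)$.

Define $f_R(x)=\mathrm{Tr}\,b_T(C)$ if $x$ is valid, and $f_R(x)=0$ otherwise.

To sample from $\mu_R$, choose $T\in\{0,1\}^\sigma$ and $C\in\mathcal G^\sigma$ uniformly. Set each $M_i$ independently to $0$ with probability $\eta$, and to $1$ otherwise. Output $(\varphi,M,T,R+(C,MTC))$. Since $\eta$ is a power of two, this can be done exactly with fair coins.

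Both $f_R$ and the sampler run in polynomial time, and neither needs a satisfying input of $\varphi$.

**The satisfiable case**

**Proof of Theorem 6, part 1:** Let $w$ be a satisfying input of $\varphi$, and let $u_\rho$ be the solutions obtained from it by Lemma 5. Choose $\xi,\zeta\in\mathbb F$ and $\rho_1,\dots,\rho_r\in\mathrm{GF}(q)$ independently and uniformly.

From $\varphi$ one can compute at most $\sigma D$ linear forms $\pi_1,\pi_2,\dots$ whose common kernel is $\mathcal G^\sigma$. Consider the following $r+3$ linear functionals of $(C,W)\in\Omega$:
$$e_1=C(\xi,\zeta),\qquad e_2=W(\xi,\zeta),\qquad e_3=\sum_i\xi^i\pi_i(C),$$
$$d_t=\sum_i u_{\rho_t}(i)\,W_{\sigma-1}(p_i)\qquad(1\le t\le r).$$
The *fingerprint* of a word $\varphi'\in\{0,1\}^m$ is $\sum_i\varphi'_i\xi^i$.

The seed contains $m$, $r$, the random choices, the fingerprint of $\varphi$, the values of the $r+3$ functionals at $R$, and finally $w$. Its length is $\kappa+O(r\log m)$. It contains neither $R$ nor $\varphi$. The circuit $E$ carries out the following algorithm.

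```
input (φ', M, T, z);
if the fingerprint of φ' is not the stored one, output 0;
if φ' is not a circuit satisfied by w, output 0;
if M has more than q/m zeros, output 0;
construct the functionals, using φ' in place of φ;
evaluate them at z and subtract the stored values,
    obtaining e1, e2, e3, d1, ..., dr;
if e3 ≠ 0 or e2 ≠ M(ξ) T(ζ) e1, output 0;
find the first t such that M is 1 on the support of u_{ρ_t};
output Tr(d_t), or 0 if there is no such t.
```

This is a single algorithm for all $r$. It runs in time polynomial in $n$, because $r$, $D$, $\sigma$ and $\log|\mathbb F|$ are all at most $n$. By the standard simulation of machines by circuits, $U$ prints $E$ within $n^{c_0}$ steps for an absolute constant $c_0$.

Fix $x$. If $\varphi'\ne\varphi$, then $f_R(x)=0$, and the fingerprints agree with probability at most $m/|\mathbb F|$. Assume now that $\varphi'=\varphi$. By linearity, the algorithm obtains the true values of the functionals at $(C,W)=z-R$.

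Suppose that $x$ is invalid, so that $f_R(x)=0$. An excess of zeros in $M$ is always detected. If $C\notin\mathcal G^\sigma$, then $e_3$ is a nonzero polynomial in $\xi$ of degree at most $\sigma D$. If $W\ne MTC$, their difference is a nonzero polynomial of total degree less than $4D+2\sigma$. In each case the error probability is $O(m^{157})/|\mathbb F|$. This is at most $m^{-r}$, since $|\mathbb F|\ge m^{204+r}$.

Suppose that $x$ is valid. Then it passes all the tests, and $W_{\sigma-1}=MG$, where $G=\sum_jT_{\sigma-1-j}C_j\in\mathcal G$. If $M$ is $1$ on the support of $u_{\rho_t}$, then
$$d_t=\sum_iu_{\rho_t}(i)\,M_i\,G(p_i)=b(G)=b_T(C),$$
and the output is correct. The $q$ supports are disjoint, so at most $q/m$ of them contain a zero of $M$. The probability that no suitable $t$ exists is therefore at most $m^{-r}$. $\square$

**The unsatisfiable case**

We first show that no linear functional, fixed in advance, recovers $b_T(C)$ from $(C,MTC)$. Such a functional may involve derivatives, or values at points other than the $p_i$. We need a notion of sparseness that covers these possibilities.

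**Definition 7** A linear functional $\beta$ on $\mathcal G$ is *$t$-local* if there is a nonzero $P\in\mathbb F[X]$ of degree at most $t$ such that $\beta(G)=0$ for every $G\in\mathcal G$ that is a multiple of $P$ and has degree less than $2D$.

**Lemma 8** If $\varphi$ is unsatisfiable, then for every linear functional $\beta$ on $\mathcal G$, at most one of $\beta$ and $\beta+b$ is $2s$-local.

**Proof:** Suppose that both are, and let $P$ be the product of their two polynomials. Then $P$ shows that $b$ is $4s$-local. Let $I=\{i\mid P(p_i)=0\}$, so that $|I|\le4s$.

Let $v\in\mathcal C$ vanish on $I$. By interpolation there is a polynomial $Q$ of degree less than $D$ with $P(p_i)Q(p_i)=v_i$ for all $i$. Then $PQ\in\mathcal G$ has degree less than $2D$, and so $\sum_iu_i^*v_i=b(PQ)=0$.

Thus $u^*$ is orthogonal to all vectors of $\mathcal C$ that vanish on $I$. It follows that $u^*$ is the sum of a vector in $\mathcal C^\perp$ and a vector supported in $I$. The latter is a solution of weight at most $4s=KN/2$, contrary to Lemma 5. $\square$

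**Lemma 9** Let $\Lambda$ be a linear functional on the polynomials of degree less than $4D$, and let $\beta$ be a linear functional on $\mathcal G$ that is not $2s$-local. If $M$ is chosen as in $\mu_R$, then
$$\Pr_M[\Lambda(MG)=\beta(G)\text{ for all }G\in\mathcal G]\le2^{-\sigma}.$$

**Proof:** Let $\Phi$ be the linear map that sends $M\in\mathbb F^D$ to the functional $G\mapsto\Lambda(MG)$ on $\mathcal G$. The event in question is $\Phi(M)=\beta$.

Suppose first that $\Phi$ has rank greater than $s$. Choose $s$ unit vectors with independent images, and fix the other coordinates of $M$. At most one setting of the $s$ chosen coordinates gives $\Phi(M)=\beta$. Its probability is at most $(1-\eta)^s\le e^{-\sigma}$.

Suppose now that the rank is at most $s$. We show that every $\Phi(M)$ is $2s$-local, so that the event is impossible.

The polynomials of degree at most $s$ form a space of dimension $s+1$ within the domain of $\Phi$. So one of them, $P\ne0$, lies in the kernel. Every polynomial $f$ of degree less than $3D$ that vanishes at all the $p_i$ belongs to $\mathcal G$, and hence satisfies $\Lambda(Pf)=0$. Therefore there are $\theta_1,\dots,\theta_D\in\mathbb F$ such that
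$$\Lambda(Pf)=\sum_i\theta_if(p_i)\qquad\text{whenever }\deg f<3D.$$

Let $\mathcal Q$ be the space of polynomials $Q$ such that $PQ\in\mathcal G$ and $\deg PQ<2D$. For $Q\in\mathcal Q$ and any $M$, we may take $f=MQ$ and obtain
$$\Phi(M)(PQ)=\sum_i\theta_i\,M_i\,Q(p_i).\tag{1}$$
Let $M$ range over the unit vectors in (1). It follows that the functionals $Q\mapsto Q(p_i)$ on $\mathcal Q$, for those $i$ with $\theta_i\ne0$, span a space of dimension at most $s$. Let $I$ index a basis chosen among them, and put
$$P'=P\prod_{i\in I}(X-p_i).$$
Its degree is at most $2s$.

Let $G\in\mathcal G$ be a multiple of $P'$ of degree less than $2D$. Then $G=PQ$, where $Q\in\mathcal Q$ vanishes at $p_i$ for all $i\in I$. By the choice of $I$, it vanishes at every $p_i$ with $\theta_i\ne0$. By (1), $\Phi(M)(G)=0$ for every $M$. $\square$

We say that a linear functional $\lambda$ on $\Omega$ *decodes* the pair $\tau=(M,T)$ if $\lambda(C,MTC)=b_T(C)$ for all $C\in\mathcal G^\sigma$.

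**Lemma 10** If $\varphi$ is unsatisfiable, each fixed $\lambda$ decodes a random $\tau$ with probability at most $2^{1-\sigma}$.

**Proof:** For $j<\sigma$, define $\beta_j(G)=\lambda(GZ^j,0)$ and $\Lambda_{T,j}(F)=\lambda(0,FTZ^j)$. Suppose that $\lambda$ decodes $(M,T)$. Taking $C=GZ^j$ gives, in characteristic two,
$$\Lambda_{T,j}(MG)=\beta_j(G)+T_{\sigma-1-j}\,b(G)\qquad\text{for all }G\in\mathcal G.\tag{2}$$
The functionals $\beta_j$ depend on neither $T$ nor $M$. By Lemma 8, there is at most one word $T$ for which the right side of (2) is $2s$-local for every $j$. That word has probability $2^{-\sigma}$.

For any other $T$, choose $j$ such that the right side is not $2s$-local. By Lemma 9, equation (2) then holds with probability at most $2^{-\sigma}$ over $M$. $\square$

It remains to pass from linear functionals to arbitrary hypotheses. This is the purpose of the shift $R$.

**Proof of Theorem 6, part 2:** For each $\tau=(M,T)$, expand
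$$(-1)^{h(\varphi,M,T,z)}=\sum_\lambda\hat h_\tau(\lambda)\chi_\lambda(z),\qquad\text{where}\quad\sum_\lambda\hat h_\tau(\lambda)^2=1.$$
With $\tau$ and $C$ chosen as in the sampler, define
$$\delta(R)=\mathbf E_{\tau,C}\Big[(-1)^{h(\varphi,M,T,R+(C,MTC))}\,(-1)^{\mathrm{Tr}\,b_T(C)}\Big].$$
The mean over $C$ of $\chi_\lambda(C,MTC)(-1)^{\mathrm{Tr}\,b_T(C)}$ is $1$ if $\lambda$ decodes $\tau$, and $0$ otherwise. Call this value $\mathbf 1(\lambda,\tau)$. Then
$$\delta(R)=\sum_\lambda\chi_\lambda(R)\,\mathbf E_\tau\big[\hat h_\tau(\lambda)\,\mathbf 1(\lambda,\tau)\big].$$
By Parseval's identity, the Cauchy–Schwarz inequality and Lemma 10,
$$\mathbf E_R[\delta(R)^2]\le\sum_\lambda\mathbf E_\tau[\hat h_\tau(\lambda)^2]\cdot\Pr_\tau[\lambda\text{ decodes }\tau]\le2^{1-\sigma}.$$
So $|\delta(R)|\le2^{-\sigma/4}$, except with probability at most $2^{1-\sigma/2}$.

A sampled input is valid unless $M$ has more than $q/m$ zeros. The expected number of zeros is $\eta D=3q/(32m)$, which is less than one sixth of $q/m$. By the Chernoff bound, a sampled input is invalid with probability at most $2^{-q/m}\le2^{-\sigma}$.

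The agreement of $h$ with $f_R$ under $\mu_R$ is thus at most $(1+\delta(R))/2+2^{-\sigma}$. When $|\delta(R)|\le2^{-\sigma/4}$, this is at most $1/2+2^{-\sigma/4}$. $\square$

## 6 Characterizing learnability

**Theorem 11** For every seed bound $k$, the following are equivalent:

1. $\mathrm{SAT}_k\in\mathrm{RP}$.
2. For every $c$, $\mathrm{KCE}^k_c$ has a proper learner.
3. For every $c$, $\mathrm{KCE}^k_c$ has a weak query learner.
4. $\mathrm{KCE}^k_{c_0}$ has a weak query learner, where $c_0$ is the constant of Theorem 6.

**Proof:** $(1)\Rightarrow(2)$. Draw $O(c\,k(n)/\epsilon)$ examples. With probability at least $5/6$, every expression in $\mathrm{KCE}^k_c(n)$ that is consistent with them has error at most $\epsilon$ [8].

Build a circuit whose $c\,k(n)+1$ inputs encode a word of length at most $c\,k(n)$. It accepts if $U$ prints from that word, within $n^c$ steps, a consistent expression. Pad the circuit to length at least $n^{2^j}$, where $j$ is a constant with $2^j\ge c+1$. Since $k(n^{2^j})\ge2^jk(n)$, the circuit has few enough inputs for $\mathrm{SAT}_k$. So do its restrictions, if they are padded in the same way. A prefix search with the amplified RP algorithm finds a consistent seed with probability at least $5/6$.

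$(2)\Rightarrow(3)$ follows by taking $\epsilon=1/4$, because $c\,k(n)\le n^{1/8}$ for large $n$. The implication $(3)\Rightarrow(4)$ is immediate.

$(4)\Rightarrow(1)$. Let the learner have integer exponent $a$, and set $r=158a+1$. Let $d$ be a constant such that the seeds in Theorem 6 have length at most $\kappa+d\log m$.

We are given a circuit $\varphi$ with $\kappa\le k(|\varphi|)$ inputs. Pad it so that its length $m$ is a power of two. If $m$ is below a suitable constant, or if $\kappa\le d\log m$, try all the inputs. Otherwise apply Theorem 6, and reject if it reports that $\varphi$ is unsatisfiable. In the remaining case proceed as follows.

- Choose $R$ at random.
- Run the learner for $n^a$ steps. Draw its examples from $\mu_R$, and use $f_R$ both to label them and to answer membership queries.
- Reject unless the output has at most $n^{1/8}$ bits and $U$ prints from it an expression $H$ within $n^a$ steps.
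- Estimate $\Pr_{\mu_R}[H(x)=f_R(x)]$ to within $n^{-a}/8$, with failure probability at most $1/100$. Accept if the estimate is at least $1/2+n^{-a}/4$.

All of this takes polynomial time.

Suppose that $\varphi$ is unsatisfiable. There are fewer than $2^{n^{1/8}+1}$ admissible seeds, and $n^{1/8}\le m^{19.75}=o(\sigma)$. By part 2 of Theorem 6 and a union bound, with probability $1-o(1)$ none of their expressions has agreement above $1/2+2^{-\sigma/4}$. So we accept with probability at most $1/100+o(1)$.

Suppose that $\varphi$ is satisfiable. Fix $R$, and let $E$ be the random circuit of part 1. Its seed has length at most $2\kappa\le2k(n)$, so $E\in\mathrm{KCE}^k_{c_0}(n)$. Compare our run of the learner with a run on the target $E$ that uses the same coins and the same example points. In the second run, with probability at least $2/3$, the learner returns a hypothesis whose agreement with $E$ is at least $1/2+n^{-a}$.

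Our run does not depend on $E$, and it evaluates $f_R$ at no more than $n^a$ points. The two runs coincide unless $E$ differs from $f_R$ at one of those points. This has probability at most $n^am^{-r}\le1/m$. Also, by Markov's inequality, the probability that $\Pr_{\mu_R}[E(x)\ne f_R(x)]$ exceeds $n^{-a}/2$ is at most $2/m$.

So, with probability at least $2/3-3/m$, our run returns a hypothesis whose agreement with $f_R$ is at least $1/2+n^{-a}/2$. We therefore accept with probability at least $3/5$.

This shows that $\mathrm{SAT}_k\in\mathrm{BPP}$. To obtain one-sided error, amplify the algorithm, search for a satisfying input bit by bit, and accept only after checking it. $\square$

Statements 2 and 3 concern only learning. Their equivalence says, unconditionally, that membership queries, low accuracy and long seeds together do not make this class any easier to learn.

Equivalence queries presented as seeds of at most $n^{1/8}$ bits do not help either. By Angluin's transformation [1], each can be tested on random examples, which yields either a counterexample or an acceptable output.

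Part 2 of Theorem 6 holds for all functions $h$. So the learner could use any representation of its hypotheses that can be evaluated in polynomial time, in place of seeds for $U$.

## 7 Polylogarithmic and polynomial seeds

We first consider the classes studied in the last section of [5].

**Corollary 12** Let $i\ge2$ and $k(n)=\lfloor\log n\rfloor^i$. Circuit expressions with seeds of $O((\log n)^i)$ bits have weak query learners if and only if $\mathrm{SAT}_k\in\mathrm{RP}$. In that case, satisfiability of polynomial-size circuits with $v$ inputs can be decided in randomized time $2^{O(v^{1/i})}$.

**Proof:** The first assertion is Theorem 11. For the second, pad the circuit to length $2^{\lceil v^{1/i}\rceil}$. $\square$

The randomized exponential time hypothesis [17] states that, for some $\epsilon>0$, satisfiability of 3CNF formulas with $v$ variables cannot be decided in randomized time $2^{\epsilon v}$. It places the boundary exactly at the logarithmic seeds of [5].

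**Corollary 13** Under the randomized exponential time hypothesis, the statements of Theorem 11 hold if and only if $k(n)=O(\log n)$.

**Proof:** If $k(n)=O(\log n)$, then $\mathrm{SAT}_k\in\mathrm P$.

For large $n$ and $n^{2^j}\le n'<n^{2^{j+1}}$, Definition 1 gives $k(n')\ge2^jk(n)$. Hence $k(n')/\log n'\ge k(n)/(2\log n)$. So if $k(n)/\log n$ is unbounded, it tends to infinity. Then, for every $\epsilon>0$ and all large $v$, a 3CNF formula with $v$ variables can be padded to an instance of $\mathrm{SAT}_k$ of length $2^{\lceil\epsilon v\rceil}$. Thus $\mathrm{SAT}_k\in\mathrm{RP}$ would contradict the hypothesis. $\square$

For longer seeds we obtain NP-hardness of Ko's problem of learning programs, with membership queries and with any polynomial allowance on the output.

**Corollary 14** Fix a rational $\epsilon$ with $0<\epsilon<1/8$. Circuit expressions with seeds of $O(n^\epsilon)$ bits have weak query learners if and only if $\mathrm{NP}=\mathrm{RP}$.

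In particular, suppose that $\mathrm{NP}\ne\mathrm{RP}$, and let $\gamma\ge1$ be any constant. Then no polynomial-time algorithm with examples and membership queries, given $n$ and $t$, PAC-learns the expressions printed in $n^{c_0}$ steps from seeds of at most $t$ bits by expressions printed in polynomial time from output seeds of at most $t^\gamma$ bits.

**Proof:** For $k(n)=\lfloor n^\epsilon\rfloor$, the set $\mathrm{SAT}_k$ is NP-complete by padding, and Theorem 11 applies. For the second assertion, choose $\epsilon<1/(8\gamma)$ and run the algorithm with $t=c_0k(n)$. For large $n$ we have $t^\gamma\le n^{1/8}$, so this is a weak query learner for $\mathrm{KCE}^k_{c_0}$. $\square$

Finally, it does not help to design a separate learner for each language. As in [5], a set $A$ is in Full-P/$O(k(n))$ if there are advice words of length $O(k(n))$, the $n$-th of which lets a fixed polynomial-time machine decide $A$ on all words of length at most $n$. Call $A$ *weakly learnable* if some algorithm meets part 2 of Definition 3 with $A$ as its only target, for all large $n$ and all $\mu$. It may make membership queries of any length.

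**Corollary 15** Let $k$ be a seed bound. Every set in Full-P/$O(k(n))$ is weakly learnable if and only if $\mathrm{SAT}_k\in\mathrm{RP}$.

**Proof:** $(\Leftarrow)$ A circuit for $A$ at length $n$ can be printed in polynomial time from $n$ and the advice. It belongs to $\mathrm{KCE}^k_c(n)$ for a fixed $c$, and the proper learner of Theorem 11 applies.

$(\Rightarrow)$ Suppose that $\mathrm{SAT}_k\notin\mathrm{RP}$. List all pairs of an algorithm and an exponent, each infinitely often. We build $A$ in stages.

At stage $j$, modify the $j$-th algorithm so that it answers its own queries of length other than $n$ according to the finite set built so far. By Theorem 11, the result is not a weak query learner for $\mathrm{KCE}^k_{c_0}$ with any exponent. So it fails for some target $E_j$ and some distribution, at arbitrarily large lengths $n_j$. Choose $n_j$ greater than $n_{j-1}^2$ and greater than the running times of all earlier stages. Put into $A$ the words of length $n_j$ accepted by $E_j$.

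Later stages do not affect the run at stage $j$. Hence every algorithm fails on $A$ at infinitely many lengths.

The advice for length $n$ lists $n_j$ and the seed of $E_j$ for all $n_j\le n$. Since $k(n_j)\ge2k(n_{j-1})$ for large $j$, its length is $O(k(n))$. Thus $A$ is in Full-P/$O(k(n))$ and is not weakly learnable. $\square$
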